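# Lower Bounds for Dual Characterizations of Set Containments by Convex Constraints of Almost Full Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual characterization of a set containment enters an optimization model as a system of constraints. We study how large this system must be when auxiliary variables and linear equations are free, and each constraint places at most $r$ affine forms in an arbitrary convex set. For each $\varepsilon>0$ we exhibit, in infinitely many dimensions $N$, a finite system of weak and strict linear inequalities whose strict dual cone needs more than $2^{N^\delta}$ constraints if $r\le N^{1-\varepsilon}$. Here $\delta>0$ depends only on $\varepsilon$. The solution set has the nonnegative orthant as its closure, and its containment in an open halfspace can be decided in polynomial time. We obtain a bound of the same form for the correlation polytope of order $q$ when $r\le q^{2-\varepsilon}$, and for sufficient conditions that certify the containments of a related polytope only when these hold with a wide margin. Nothing is assumed about the constraints beyond their dimension and their convexity, and convexity cannot be dropped.

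**Key words:** Set containment, strict inequalities, evenly convex sets, dual cones, extended formulations, reverse-convex inequalities.

## 1 Introduction

Take a nonempty set

$$F=\{x\in\mathbb R^N\mid f_t(x)<0,\ \forall t\in S;\ f_t(x)\le 0,\ \forall t\in W\},$$

defined by convex functions $f_t:\mathbb R^N\to\mathbb R$, and an open halfspace $G=\{x\mid a'x<b\}$. Then $F\subset G$ exactly when $(a,b)$ lies in the **strict dual cone**

$$K^<=\{(a,b)\in\mathbb R^{N+1}\mid a'x<b,\ \forall x\in F\}.$$

Goberna, Jeyakumar and Dinh [10] introduced this cone, extending the dual characterizations of Mangasarian [19] and Jeyakumar [15] to strict inequalities. They expressed it through the evenly convex hull of Fenchel [6]. In applications such as knowledge-based classification [9], the pair $(a,b)$ is an unknown, and the dual condition has to be written as a manageable system of constraints. This paper asks whether that can always be done for $K^<$, at least when the containments of $F$ in closed halfspaces present no difficulty.

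We allow a very general kind of system. A **lift** of a set $D$, of **size** $s$ and **width** $r$, is a representation

$$D=\{\pi(\omega)\mid \omega\in\mathbb R^h,\ A_j(\omega)\in C_j,\ j=1,\dots,s\},\tag{1.1}$$

where $h$ is arbitrary, $\pi$ and the $A_j$ are affine maps, and each $C_j$ is a convex subset of a space of dimension at most $r$. The sets $C_j$ need not be closed, semialgebraic or computable. In particular, any semi-infinite system of weak and strict convex inequalities in $r$ affine forms counts as one constraint. Every convex subset of $\mathbb R^N$ has a lift of size $1$ and width $N$.

Our main result, Theorem 5.1, gives an explicit set for which this trivial lift can hardly be broken up. For every $\varepsilon>0$ there are $\delta>0$ and, for infinitely many $N$, a set $F\subset\mathbb R^N$ with the following properties.

- $F$ is defined by finitely many weak and strict linear inequalities with coefficients $0$ and $1$.
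- The closure of $F$ is $\mathbb R^N_+$, so its containments in closed halfspaces are described by $N+1$ sign conditions.
- Membership in $K^<$ can be decided by Gaussian elimination.
- Every lift of $K^<$, or of $F$, of width at most $N^{1-\varepsilon}$ has size greater than $2^{N^\delta}$.

The method also applies to closed sets. The correlation polytope of order $q$ has dimension $q(q+1)/2$. We show that, for large $q$, its lifts of width at most $q^{2-\varepsilon}$ have size greater than $2^{q^\delta}$, for some $\delta=\delta(\varepsilon)>0$.

Earlier work on (1.1) falls into the following cases.

**Case 1:** The $C_j$ are halflines. This is the theory of linear extended formulations begun by Yannakakis [27]. Exponential bounds for the correlation polytope are due to Fiorini et al. [7], and bounds for relaxations were proved in [3, 17].

**Case 2:** The $C_j$ are semidefinite cones. Blocks of fixed order were treated by Fawzi and Parrilo [5], and blocks of any order by Lee, Raghavendra and Steurer [18] and by Kothari and Lin [16].

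**Case 3:** The $C_j$ are closed cones without long chains of faces. Saunderson [24] showed that sufficiently neighborly cones have no such lifts.

**Case 4:** Only the supports of the points of $D$ are prescribed, and the width is $1$. This is essentially the setting of monotone linear programs [14, 21]. Sheshadri [26] proves lower bounds for circuits of such programs when the bit length of the data is charged. The Boolean function behind our example, inconsistency of parity equations, is hard for monotone circuits by [11].

We know of no earlier superpolynomial bound for arbitrary convex sets $C_j$ of almost full dimension, either for $0/1$ polytopes or for sets whose closure is an orthant. Such lifts cannot be reduced to linear or semidefinite ones, even at width $3$ (Example 7.1). On the other hand, our exponents $\delta$ are small, and we say nothing about semidefinite blocks whose dimension exceeds the permitted width. Thus the results of Cases 1 and 2 are not superseded.

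The basic tool is an existence theorem for a linear functional that behaves like a probability on the solutions of an inconsistent parity system. Its proof borrows four ideas:

- the truncated products of Grigoriev [13] and Schoenebeck [25];
- random embedding and conditioning, as in [3, 17];
- Forster's rescaling [8];
- the dimension count used for span programs in [22].

The almost full width comes from a count of large Fourier coefficients that is linear in the dimension of a block (Proposition 3.2), applied to a system with almost lossless expansion.

Section 2 turns a lift into a matrix identity and introduces the example. Section 3 proves two facts about functions on the cube, and Section 4 proves the existence theorem. Section 5 treats evenly convex sets, and Section 6 treats closed sets and stable containments. Section 7 shows what narrow lifts can do, with and without a reverse-convex inequality.

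## 2 Preliminaries: Lifts and Parity Systems

We write $[n]=\{1,\dots,n\}$, $\operatorname{supp}x$ for the support of a vector, $\mathbf 1_S$ for the incidence vector of a set, and $\operatorname{co}X$ for the convex hull. A set is **evenly convex** if it is an intersection of open halfspaces. The **weak dual cone** of $X$ is

$$K^\le(X)=\{(a,b)\mid a'x\le b,\ \forall x\in X\}.$$

A lift of $D$ yields a lift of the same size and width for each affine image of $D$. The same holds for each nonempty intersection of $D$ with an affine subspace, because linear equations on $\omega$ can be removed by a new parametrization.

The next result is a variant of the factorization theorems in [12, 27]. Rank always means ordinary rank.

**Proposition 2.1** *Let $D$ have a lift of size $s$ and width $r$. Let $\{x^i,\ i\in I\}$ be a nonempty finite family of points of $D$, and let $\{H_l,\ l\in\Lambda\}$ be a finite family of nonempty affine subspaces disjoint from $D$. Then there are affine functions $\lambda_l$ vanishing on $H_l$, and matrices $R_1,\dots,R_s$ with nonnegative entries and rank at most $r+1$, such that*

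$$\lambda_l(x^i)=1+\sum_{j=1}^sR_j(i,l),\qquad i\in I,\ l\in\Lambda .$$

**Proof.** Choose feasible points $\omega^i$ in (1.1) with $\pi(\omega^i)=x^i$. The polytope $\tilde C_j=\operatorname{co}\{A_j(\omega^i),\ i\in I\}$ is contained in $C_j$. Hence, for each $l$, the finite linear system

$$\{A_j(\omega)\in\tilde C_j,\ j\in[s];\ \pi(\omega)\in H_l\}$$

is inconsistent. By the Farkas Lemma there are affine functions $h_{jl}$, nonnegative on $\tilde C_j$, and $\lambda_l$, vanishing on $H_l$, such that

$$\lambda_l(\pi(\omega))=1+\sum_jh_{jl}(A_j(\omega))\quad\text{for all }\omega .$$

Put $R_j(i,l)=h_{jl}(A_j(\omega^i))$. $\square$

Let $Y=\{-1,1\}^n$, and write $y^T=\prod_{i\in T}y_i$ for $T\subset[n]$. Fix $d\ge2$. A **parity equation** is a pair $c=(T,\sigma)$ with $|T|=d$ and $\sigma\in\{-1,1\}$. A point $y\in Y$ satisfies it if $y^T=\sigma$. Let $\mathcal E$ be the set of all

$$N=2\binom nd$$

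parity equations, and let $V(y)\subset\mathcal E$ consist of those that $y$ violates. A subset of $\mathcal E$ is **consistent** if some $y\in Y$ satisfies all its members. From now on, $F$ is the evenly convex set

$$F=\Big\{x\in\mathbb R^{\mathcal E}\ \Big|\ x_c\ge0,\ \forall c\in\mathcal E;\ \sum_{c\in V(y)}x_c>0,\ \forall y\in Y\Big\},\tag{2.1}$$

and $K^<$ is its strict dual cone. Thus $F$ consists of the nonnegative vectors with inconsistent support.

**Proposition 2.2** *We have $\operatorname{cl}F=\mathbb R^N_+$ and $K^\le(F)=\{(a,b)\mid a\le0,\ b\ge0\}$. A point $(a,b)\in K^\le(F)$ belongs to $K^<$ if and only if $b>0$ or the set $\{c\mid a_c=0\}$ is consistent.*

**Proof.** The set $F$ lies between the open and the closed orthant, which gives the first two assertions. The case $b>0$ is clear. If $a\le0$, then $a'x<0$ fails at $x\in F$ exactly when $\operatorname{supp}x\subset\{c\mid a_c=0\}$. Such an $x$ exists exactly when the latter set is inconsistent. $\square$

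Parity equations are linear equations over the field with two elements. Hence membership in $K^<$ can be decided in polynomial time.

The expectation $\mathbb E$, the probability $\mathbb P$ and the norms $\|f\|_p$ on $Y$ refer to the uniform distribution. The characters $y^T$ are orthonormal, and $\hat f(T)=\mathbb E[f(y)y^T]$. We shall use the hypercontractive inequality [20, Chapter 9]: for $f:Y\to\mathbb R$ and $1\le p\le2$,

$$\sum_{T\subset[n]}(p-1)^{|T|}\hat f(T)^2\le\|f\|_p^2 .\tag{2.2}$$

## 3 Weights and Large Fourier Coefficients

The entries of the matrices in Proposition 2.1 may have very different magnitudes. A change of weight removes this difficulty. The following result is a form of the rescaling of Barthe [1] and Forster [8], with passage to a heavy subspace as in [4]. We include the proof.

**Proposition 3.1** *Let $\mathcal U$ be a space of functions on $Y$ with $1\in\mathcal U$ and $\dim\mathcal U\le M$. There is a nonzero function $w\ge0$ on $Y$ such that, for all $f\in\mathcal U$,*

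$$\|fw\|_2\le\sqrt M\,\|fw\|_1\quad\text{and}\quad\|fw\|_\infty\le M\|fw\|_1 .$$

**Proof.** Let $\varphi(y)\neq0$ be the vector of values at $y$ of a basis of $\mathcal U$. Among the nonzero subspaces $Q$ that maximize $\mathbb P(\varphi\in Q)/\dim Q$, choose one of least dimension $q$. Put $Y_0=\{y\mid\varphi(y)\in Q\}$, and let $\mathbb P_0$ and $\mathbb E_0$ refer to the uniform distribution on $Y_0$. Then $\mathbb P(Y_0)\ge q/M$, and

$$\mathbb P_0(\varphi\in Q_1)<\frac{\dim Q_1}{q}\quad\text{for all subspaces }\{0\}\ne Q_1\subsetneq Q.\tag{3.1}$$

We claim that $\Psi(H)=\mathbb E_0\log(\varphi'H\varphi)$ attains its minimum over the positive definite operators on $Q$ of determinant $1$. It suffices to show that $\Psi$ is unbounded above along every unbounded sequence of such operators.

Pass to a subsequence whose eigenvalues $\mu_1\ge\dots\ge\mu_q$ satisfy $\mu_1/\mu_q\to\infty$, and whose orthonormal eigenvectors converge to $e_1,\dots,e_q$. For $y\in Y_0$, let $i(y)$ be the least $i$ with $e_i'\varphi(y)\ne0$. Then $\Psi(H)\ge\mathbb E_0\log\mu_{i(y)}-O(1)$. Since $\sum_i\log\mu_i=0$,

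$$\mathbb E_0\log\mu_{i(y)}=\sum_{i<q}\Big(\mathbb P_0(i(y)\le i)-\frac iq\Big)\log\frac{\mu_i}{\mu_{i+1}} .$$

All the coefficients are positive by (3.1), so this tends to infinity. The claim follows.

Let $H$ be a minimizer and put $\tilde\varphi=H^{1/2}\varphi$ on $Y_0$. Differentiating $\Psi$ along $H^{1/2}e^{\tau X}H^{1/2}$, with $X$ symmetric of trace zero, gives

$$\mathbb E_0\big[\tilde\varphi\tilde\varphi'/\|\tilde\varphi\|^2\big]=I/q .$$

Set $w=1/\|\tilde\varphi\|$ on $Y_0$ and $w=0$ elsewhere. Each $f\in\mathcal U$ agrees on $Y_0$ with $a'\tilde\varphi$ for some $a\in Q$. Therefore

$$\|fw\|_\infty\le\|a\|\quad\text{and}\quad\|fw\|_2^2=\mathbb P(Y_0)\|a\|^2/q\ge\|a\|^2/M .$$

So $\|fw\|_\infty\le\sqrt M\|fw\|_2$. Both assertions now follow from $\|fw\|_2^2\le\|fw\|_\infty\|fw\|_1$. $\square$

The next estimate treats all the functions of a subspace at once, at a cost that is only linear in its dimension.

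**Proposition 3.2** *Let $t\ge1$, and let $\mathcal V$ be a space of functions on $Y$ such that $\dim\mathcal V\le\rho$ and $\|f\|_\infty\le2^t\|f\|_1$ for all $f\in\mathcal V$. For $\tau>0$ and $\ell\ge0$, at most $4\rho t^\ell/\tau^2$ sets $T$ with $|T|\le\ell$ satisfy*

$$|\hat f(T)|>\tau\|f\|_1\quad\text{for some }f\in\mathcal V .\tag{3.2}$$

**Proof.** Take $p=1+1/t$. For $f\in\mathcal V$ we have $\|f\|_p^p\le\|f\|_\infty^{1/t}\|f\|_1\le2\|f\|_1^p$. Hence (2.2) gives

$$\sum_{|T|\le\ell}\hat f(T)^2\le4t^\ell\|f\|_1^2 .$$

Let $\Gamma$ be the matrix of the orthogonal projection onto the space of vectors $(\hat f(T))_{|T|\le\ell}$, $f\in\mathcal V$. Its $T$-th column has squared norm $\Gamma_{TT}$. By the Cauchy–Schwarz inequality,

$$\hat f(T)^2\le4t^\ell\,\Gamma_{TT}\|f\|_1^2 .$$

So (3.2) implies $\Gamma_{TT}>\tau^2/(4t^\ell)$. The diagonal entries of $\Gamma$ are nonnegative and their sum is at most $\rho$. $\square$

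## 4 An Existence Theorem for Positive Functionals

In Sections 4–6 we fix

$$0<\varepsilon\le1/2,\qquad\text{an integer }d\ge28/\varepsilon,\qquad\alpha=\varepsilon/7 .\tag{4.1}$$

Thus $\alpha\le1/14$, $d\ge56$ and $\alpha d\ge4$. The phrase "for large $n$" and the symbol $o(1)$ refer to $n\to\infty$, with thresholds and rates depending only on $\varepsilon$ and $d$. Put

$$k=\lceil n^\alpha\rceil,\qquad m=\lfloor n/k^2\rfloor,\qquad Z=[k^2],\qquad U=[k^3].$$

We begin with a standard random construction (compare [25]) of a system with equations indexed by $U$ and variables indexed by $Z$.

**Proposition 4.1** *For large $n$ there are $d$-element sets $T_v\subset Z$ and signs $\sigma_v$, $v\in U$, such that the following statements hold:*

*(i) If $A\subset U$ and $|A|\le4k$, then at least $(1-2\alpha)d|A|$ elements of $Z$ lie in exactly one of the sets $T_v$, $v\in A$.*

*(ii) For every $z\in\{-1,1\}^Z$, we have $\big|k^{-3}\sum_{v\in U}\sigma_vz^{T_v}\big|\le2/\sqrt k$.*

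**Proof.** Choose all sets and signs independently and uniformly. Fix $A$ with $|A|=\ell\le4k$, and draw the $d\ell$ elements of its sets one at a time. Given the earlier draws, each draw repeats one of them with probability at most $4dk/(k^2-d)\le8d/k$. Hence the probability that some such $A$ has more than $\alpha d|A|$ repetitions is at most

$$\sum_{\ell\ge1}\big(k^3\,2^d(8d/k)^{\alpha d}\big)^\ell=o(1).$$

With at most $\alpha d\ell$ repetitions, at least $d\ell-2\alpha d\ell$ elements are drawn exactly once. This gives (i).

By Hoeffding's inequality, (ii) fails for a given $z$ with probability at most $2e^{-2k^2}$. There are $2^{k^2}$ points $z$, so both properties hold with probability $1-o(1)$. $\square$

Fix such a system. By (i), the sets $T_v$ are distinct. Identify $Z\times[m]$ with a subset of $[n]$, and let $\Xi=[m]^Z$. For $\xi\in\Xi$ and $J\subset Z$, write $\xi(J)=\{(i,\xi_i)\mid i\in J\}$. Each $\xi$ gives a copy of the system,

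$$S_\xi=\{(\xi(T_v),\sigma_v)\mid v\in U\}\subset\mathcal E .$$

By (ii), $S_\xi$ is inconsistent for large $n$.

**Theorem 4.1** *Assume (4.1), and let $n$ be large. Let $\mathcal V_1,\dots,\mathcal V_s$, with $s\le2^k$, be spaces of functions on $Y$ of dimension at most $\rho:=N^{1-\varepsilon}+1$. For each $c\in\mathcal E$, let $\beta_c$ be a function on $Y$ that vanishes wherever $c$ is satisfied. Let $\mathcal U_0$ be the span of the $\mathcal V_j$, the $\beta_c$ and the constant $1$. Then there exist $\xi\in\Xi$ and a linear functional $L$ on $\mathcal U_0$ such that:*

*(i) $L(1)>0$;*

*(ii) $L(f)\ge0$ for every $j$ and every nonnegative $f\in\mathcal V_j$;*

*(iii) $L(\beta_c)=0$ for all $c\in S_\xi$.*

**Proof.** Let $\mathcal V_0$ be the space of constants. We shall choose $\xi$ uniformly at random. For $v\in U$ and $A,B\subset U$, define the following functions on $Y$, which depend on $\xi$:

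$$\psi_v=\sigma_vy^{\xi(T_v)},\qquad\psi_A=\prod_{v\in A}\psi_v,\qquad\Pi_B=\prod_{v\in B}(1+\psi_v)\ge0 .$$

Let $Z(B)=\bigcup_{v\in B}T_v$. Let $\partial A$ be the set of elements that lie in an odd number of the $T_v$, $v\in A$. Then $\psi_A=\pm y^{\xi(\partial A)}$.

*Step 1: the weight.* We have $\dim\mathcal U_0\le M_0:=2^{k+2}N$. Let $\mathcal U$ be spanned by the products of an element of $\mathcal U_0$ with at most $k$ functions of the form $1+\sigma y^T$, $(T,\sigma)\in\mathcal E$. Then

$$\dim\mathcal U\le M:=M_0(N+1)^k .$$

Take $w$ from Proposition 3.1 and put $t=\log_2M$. The weight $w$ does not depend on $\xi$, and $f\Pi_B\in\mathcal U$ for every $\xi$ whenever $f\in\mathcal U_0$ and $|B|\le k$. We record that

$$N=n^{d+o(1)},\quad m=n^{1-2\alpha+o(1)},\quad t=n^{\alpha+o(1)},\quad M_0=n^{o(1)k},\quad M=n^{(d+o(1))k}.\tag{4.2}$$

*Step 2: removing large correlations.* Put $\eta=1/(2k^3)$. Let $A,B\subset U$ be disjoint, with $|B|\le k$ and $1\le|A|\le3k$. Call $A$ **$j$-heavy after $B$** if

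$$\big|\mathbb E[fw\Pi_B\psi_A]\big|>\eta^{|A|}\,\|fw\Pi_B\|_1\quad\text{for some }f\in\mathcal V_j .$$

This event depends only on the coordinates of $\xi$ in $Z(A\cup B)$.

Condition on the coordinates of $\xi$ in $Z(B)$. This fixes the space $\mathcal V_jw\Pi_B$, to which Proposition 3.2 applies. The set $\xi(\partial A)$ is then uniformly distributed over $m^{|\partial A\setminus Z(B)|}$ sets, each of size at most $d|A|$. So the conditional probability that $A$ is $j$-heavy after $B$ is at most

$$4\rho\,t^{d|A|}\,\eta^{-2|A|}\,m^{-|\partial A\setminus Z(B)|}.\tag{4.3}$$

A **chain** is a sequence $A_1,\dots,A_p$ of disjoint subsets of $U$, with $p\ge1$ and $1\le|A_i|\le3k$, whose partial unions $B_i=A_1\cup\dots\cup A_i$ satisfy $|B_{p-1}|\le k$. Here $B_0=\emptyset$. Its **length** is $\ell=|B_p|\le4k$. The chain is $j$-heavy if each $A_i$ is $j$-heavy after $B_{i-1}$.

Suppose that an element of $Z$ lies in exactly one $T_v$ with $v\in B_p$, and that $v\in A_i$. Then it belongs to $\partial A_i\setminus Z(B_{i-1})$. Hence Proposition 4.1(i) gives

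$$\sum_{i=1}^p|\partial A_i\setminus Z(B_{i-1})|\ge(1-2\alpha)d\ell .$$

By successive conditioning we may multiply the bounds (4.3), whether or not each of them is below $1$. Since $p\le\ell$, a given chain of length $\ell$ is $j$-heavy with probability at most

$$\big(4\rho\,t^d\eta^{-2}m^{-(1-2\alpha)d}\big)^\ell .$$

There are at most $(2k^3)^\ell$ chains of length $\ell$. So a $j$-heavy chain of length $\ell$ exists with probability at most $\theta^\ell$, where

$$\theta=32k^9\rho\,t^d\,m^{-(1-2\alpha)d}.$$

By (4.2) and $\varepsilon=7\alpha$,

$$\log_n\theta=9\alpha+(1-\varepsilon)d+\alpha d-(1-2\alpha)^2d+o(1)\le9\alpha-2\alpha d+o(1).$$

Thus $\theta\le1/10$ for large $n$. A $0$-heavy chain then exists with probability at most $1/9$. A $j$-heavy chain of length greater than $k$ exists for some $j\in[s]$ with probability at most $2^k\theta^k/9\le1/9$.

Suppose that neither event occurs. For each $j$, start from the empty set and adjoin $j$-heavy sets for as long as possible. The union never acquires more than $k$ elements. Therefore, with probability at least $7/9$:

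**(a)** There are sets $B^0=\emptyset,B^1,\dots,B^s\subset U$, each with at most $k$ elements, such that no set is $j$-heavy after $B^j$.

*Step 3: cancelling the terms of high degree.* Let $\mathcal W$ be spanned by the functions

$$fw\,y^{\zeta(J)},\qquad f\in\mathcal U_0,\quad\zeta\in\Xi,\quad J\subset Z,\quad|J|\le k^2-2dk .$$

This space does not depend on $\xi$. Since $k^2/m\le1/2$ for large $n$,

$$\dim\mathcal W\le M_0\sum_{i\ge2dk}\binom{k^2}{i}m^{k^2-i}\le2M_0\,|\Xi|\,(k^2/m)^{2dk}.$$

Let $\Gamma$ be the orthogonal projection onto $\mathcal W$. The characters $\chi_\xi=y^{\xi(Z)}$, $\xi\in\Xi$, are orthonormal, so $\sum_\xi\|\Gamma\chi_\xi\|_2^2\le\dim\mathcal W$. By Markov's inequality, with probability at least $1/2$:

**(b)** $\|\Gamma\chi_\xi\|_2^2\le4M_0(k^2/m)^{2dk}$.

Fix $\xi$ satisfying (a) and (b), and put

$$g=\chi_\xi\,(\chi_\xi-\Gamma\chi_\xi)=1-\chi_\xi\,\Gamma\chi_\xi .$$

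If $f\in\mathcal U_0$ and $|J|\ge2dk$, then $fw\,y^{\xi(Z\setminus J)}\in\mathcal W$. Hence

$$\mathbb E\big[fwg\,y^{\xi(J)}\big]=\mathbb E\big[fw\,y^{\xi(Z\setminus J)}(\chi_\xi-\Gamma\chi_\xi)\big]=0 .$$

For $3k<|A|\le4k$, Proposition 4.1(i) gives $|\partial A|\ge3(1-2\alpha)dk\ge2dk$. Therefore

$$\mathbb E[fwg\,\psi_A]=0\qquad\text{for }f\in\mathcal U_0\text{ and }3k<|A|\le4k.\tag{4.4}$$

Moreover, (b) and (4.2) give

$$(k^3+1)^{6k}M\,\|g-1\|_2^2\le n^{(18\alpha+d-2d(1-4\alpha)+o(1))k}.$$

Since $18\alpha-d(1-8\alpha)<0$, for large $n$ we have

$$(k^3+1)^{3k}\sqrt M\,\|g-1\|_2\le1/4.\tag{4.5}$$

*Step 4: the functional.* Define

$$L(f)=\sum_{A\subset U,\ |A|\le3k}\mathbb E[fwg\,\psi_A],\qquad f\in\mathcal U_0 .$$

For every $B\subset U$ with $|B|\le k$ we also have

$$L(f)=\sum_{A\subset U\setminus B,\ |A|\le3k}\mathbb E[fwg\,\Pi_B\psi_A].\tag{4.6}$$

Indeed, on expanding $\Pi_B$, the right-hand side becomes the sum of $\mathbb E[fwg\,\psi_{A}]$ over all $A\subset U$ with $|A\setminus B|\le3k$. This range contains every set of size at most $3k$. Its other members have size in $(3k,4k]$ and contribute nothing, by (4.4).

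If $c=(\xi(T_v),\sigma_v)$, then $\beta_c(1+\psi_v)=0$. So (4.6) with $B=\{v\}$ proves (iii).

Now let $0\le j\le s$, let $f\in\mathcal V_j$ be nonnegative, and put $u=fw\Pi_{B^j}\ge0$. By (a),

$$|\mathbb E[u\psi_A]|\le\eta^{|A|}\|u\|_1$$

for every nonempty $A$ occurring in (4.6) with $B=B^j$. By Step 1, for every $A$,

$$\big|\mathbb E[u(g-1)\psi_A]\big|\le\|u\|_2\|g-1\|_2\le\sqrt M\,\|g-1\|_2\|u\|_1 .$$

The sum (4.6) has at most $(k^3+1)^{3k}$ terms, and

$$\sum_{\emptyset\ne A\subset U}\eta^{|A|}=(1+\eta)^{k^3}-1\le e^{1/2}-1<0.65 .$$

Together with (4.5), this yields

$$L(f)\ge(1-0.65-0.25)\|u\|_1=\|u\|_1/10 .$$

This proves (ii). For $j=0$ and $f=1$ we have $u=w\ne0$, which proves (i). $\square$

**Corollary 4.1** *Assume (4.1), and let $n$ be large. Let $x^\xi$ ($\xi\in\Xi$) and $a^y$ ($y\in Y$) be vectors of $\mathbb R^{\mathcal E}$ with $\operatorname{supp}x^\xi\subset S_\xi$ and $\operatorname{supp}a^y\subset V(y)$. Suppose that*

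$$(a^y)'x^\xi=1+\sum_{j=1}^sR_j(\xi,y)\quad\text{for all }\xi,y,\tag{4.7}$$

*where the $R_j$ have nonnegative entries and rank at most $N^{1-\varepsilon}+1$. Then $s>2^{n^{\varepsilon/7}}$.*

**Proof.** Otherwise $s\le2^k$. Apply Theorem 4.1 to the row spaces $\mathcal V_j$ of the $R_j$ and to $\beta_c(y)=a^y_c$. For the resulting $\xi$, identity (4.7) reads

$$\sum_{c\in S_\xi}x^\xi_c\beta_c=1+\sum_jR_j(\xi,\cdot).$$

The functional $L$ is zero on the left-hand side and positive on the right-hand side. $\square$

## 5 Containments of Evenly Convex Sets

We can now prove the main result. Part (i) covers more than exact characterizations. It applies to any sufficient condition for containment that is strong enough to certify the strict inequalities defining $F$.

**Theorem 5.1** *Let $0<\varepsilon\le1/2$ and $d\ge28/\varepsilon$, and let $n$ be large. Let $F\subset\mathbb R^N$ be the set (2.1), and let $D$ satisfy one of the following conditions:*

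*(i) $D\subset K^<$, and $(-\mathbf 1_{V(y)},0)\in D$ for all $y\in Y$.*

*(ii) $D\subset F$, and $\mathbf 1_S\in D$ for every inconsistent $S\subset\mathcal E$.*

*Then every lift of $D$ of width at most $N^{1-\varepsilon}$ has size greater than*

$$2^{n^{\varepsilon/7}}\ge2^{N^{\varepsilon/(7d)}}.$$

*In particular, this holds for $D=K^<$ and for $D=F$.*

**Proof.** (i) Since $S_\xi$ is inconsistent, Proposition 2.2 shows that

$$H_\xi=\{(a,b)\mid b=0;\ a_c=0,\ \forall c\in S_\xi\}$$

is disjoint from $K^<$. An affine function vanishing on $H_\xi$ has the form $\gamma_\xi b-a'x^\xi$, with $\operatorname{supp}x^\xi\subset S_\xi$. So Proposition 2.1, applied to the points $(-\mathbf 1_{V(y)},0)$ and the subspaces $H_\xi$, gives (4.7) with $a^y=\mathbf 1_{V(y)}$, after transposing the matrices.

(ii) The subspace $H_y=\{x\mid x_c=0,\ \forall c\in V(y)\}$ is disjoint from $F$. An affine function vanishing on it has the form $(a^y)'x$, with $\operatorname{supp}a^y\subset V(y)$. So Proposition 2.1, applied to the points $x^\xi=\mathbf 1_{S_\xi}$, again gives (4.7).

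In both cases Corollary 4.1 applies. The last inequality follows from $N\le n^d$. $\square$

The exponent $1-\varepsilon$ cannot be replaced by $1$, because $F$ is its own lift of size $1$ and width $N$. At the other extreme, (2.1) is a lift of width $1$ and size $2^n+N$. By Proposition 2.2, the closures of $F$ and $K^<$ are orthants, so the whole lower bound is caused by the strictness of the inequalities.

The freedom to use sets $C_j$ that are not closed has a consequence for superpositions of monotone functions.

**Corollary 5.1** *Assume (4.1), and let $n$ be large. Consider a circuit whose gates are arbitrary monotone Boolean functions of at most $N^{1-\varepsilon}-1$ arguments. If it outputs $1$ on $\mathbf 1_S$ exactly when $S\subset\mathcal E$ is inconsistent, then it has more than $2^{n^{\varepsilon/7}}-N-1$ gates.*

**Proof.** Attach a variable $x_c\ge0$ to each input and a new variable to each gate. For a gate $\phi$ with $p$ arguments, require the variables of its arguments, followed by its own variable, to lie in

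$$\{(z,\tau)\in\mathbb R^p_+\times\mathbb R_+\mid\tau=0\text{ or }\phi(\mathbf 1_{\operatorname{supp}z})=1\}.$$

This set is convex because $\phi$ is monotone. Require also that the output variable be positive.

By induction, the variable of a gate can be positive only if the gate takes the value $1$ on the input $\mathbf 1_{\operatorname{supp}x}$. Conversely, the values of the gates on this input satisfy all the gate constraints. Hence we have a lift of $F$, and Theorem 5.1 applies. $\square$

## 6 Closed Convex Sets and Stable Containments

For $y\in Y$, let $\bar y=(y^T)_{|T|=d}\in\mathbb R^{N/2}$, and put

$$P=\operatorname{co}\{\bar y\mid y\in Y\}.$$

The coordinate $(T,\sigma)$ of $\mathbf 1_{V(y)}$ equals $(1-\sigma y^T)/2$. Hence an affine image of $P$ satisfies condition (i) of Theorem 5.1, and the bound of that theorem holds for $P$. We transfer it to the **correlation polytope**

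$$\mathrm{COR}_q=\operatorname{co}\{zz'\mid z\in\{0,1\}^q\}.$$

**Theorem 6.1** *For every $\gamma>0$ there is $\delta>0$ such that, for all sufficiently large $q$, every lift of $\mathrm{COR}_q$ of width at most $q^{2-\gamma}$ has size greater than $2^{q^\delta}$.*

**Proof.** We may assume $\gamma\le1$. Take $\varepsilon=\gamma/3$ and an even $d\ge28/\varepsilon$. Let $n$ be the largest integer with $\sum_{i=1}^{d/2}\binom ni\le q$. Then $q=\Theta(n^{d/2})$ and $N=\Theta(q^2)$, so $q^{2-\gamma}\le N^{1-\varepsilon}$ for large $q$. It therefore suffices to show that $P$ is an affine image of a face of $\mathrm{COR}_q$. We can then take $\delta=\varepsilon/(7d)$.

Label some of the $q$ coordinates by the nonempty sets $T\subset[n]$ with $|T|\le d/2$. For each such $T$ with $|T|\ge2$, fix a partition into nonempty sets $T_1$ and $T_2$. On $0/1$ vectors, the expression

$$z_{T_1}z_{T_2}-2z_{T_1}z_T-2z_{T_2}z_T+3z_T^2$$

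is nonnegative, and it vanishes exactly when $z_T=z_{T_1}z_{T_2}$. It is also linear in $zz'$.

Setting all these expressions to zero defines a face. Its vertices are those with $z_T=\prod_{i\in T}z_{\{i\}}$ for all labels $T$. At these vertices, each multilinear monomial of degree between $1$ and $d$ in the $z_{\{i\}}$ is a fixed entry of $zz'$. With $y_i=1-2z_{\{i\}}$, the vector $\bar y$ is thus an affine function of $zz'$. $\square$

One might hope to avoid these bounds by certifying only stable containments, that is, containments which survive small perturbations of the data (compare [10, Section 4]). The origin is interior to $P$, because the coordinates of $\bar y$ are linearly independent functions of mean zero. So, for $\mu>1$, the condition $\mu P\subset G$ makes the containment of $P$ in a closed halfspace $G$ stable under perturbations of $G$, and $\mu$ measures the margin. The next result shows that even a polynomially large margin does not help.

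**Proposition 6.1** *Assume (4.1), let $n$ be large, and put $\mu=n^{\varepsilon/14}/4$. If*

$$K^\le(\mu P)\subset D\subset K^\le(P),$$

*then every lift of $D$ of width at most $N^{1-\varepsilon}$ has size greater than $2^{n^{\varepsilon/7}}$.*

**Proof.** Let $e_T$ be the unit vectors of $\mathbb R^{N/2}$, and put

$$p^\xi=k^{-3}\sum_{(T,\sigma)\in S_\xi}\sigma e_T .$$

By Proposition 4.1(ii), $\mu\,(p^\xi)'\bar y\le2\mu/\sqrt k\le1/2$ for all $y$. Hence $(p^\xi,1/2)\in D$.

The affine subspace $H_y=\{(a,b)\mid a'\bar y=1,\ b=1/2\}$ is disjoint from $K^\le(P)$. If an affine function vanishes on $H_y$, there is a scalar $\gamma_y$ such that its value at each $(p^\xi,1/2)$ is

$$\gamma_y\big(1-(p^\xi)'\bar y\big)=2\gamma_yk^{-3}\,|S_\xi\cap V(y)| .$$

So Proposition 2.1 gives (4.7) with $x^\xi=\mathbf 1_{S_\xi}$ and $a^y=2\gamma_yk^{-3}\mathbf 1_{V(y)}$. Apply Corollary 4.1. $\square$

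## 7 Narrow Lifts and Reverse-Convex Inequalities

Let $\mathcal A$ be a nonempty family of subsets of $[N]$ that is closed under taking supersets, and put

$$F_{\mathcal A}=\{x\in\mathbb R^N_+\mid\operatorname{supp}x\in\mathcal A\}.$$

The set (2.1) is of this form. Both examples below use the $N$ convex constraints

$$x_c\ge0,\quad u_c\ge0,\quad0\le z_c\le1,\quad z_c^2\le x_cu_c\qquad(c\in[N]),\tag{7.1}$$

each of width $3$. For $x\ge0$, they allow exactly the vectors $z\in[0,1]^N$ with $\operatorname{supp}z\subset\operatorname{supp}x$.

The first example is a convex version of Rosenbloom's construction [23] for monotone real circuits.

**Example 7.1** Suppose that $\mathcal A$ contains all sets of size greater than $\ell$, no set of size less than $\ell$, and an arbitrary family of sets of size $\ell$. Put $p_0=q_0=1$, and add to (7.1) the convex constraints

$$0\le p_c\le p_{c-1}^{1/2}(1+z_c)^{4^{-c}},\qquad0\le q_c\le q_{c-1}^{1/2}(1+z_c)^{2^{-c}-4^{-c}}\qquad(c\in[N]).$$

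If $\operatorname{supp}x=S$, there is a coordinatewise largest feasible pair $(p_N,q_N)$, say $(p^S,q^S)$. It satisfies

$$\log_2p^S=2^{-N}\sum_{c\in S}2^{-c},\qquad\log_2(p^Sq^S)=2^{-N}|S| .$$

So the sets of size $\ell$ give distinct points of one hyperbola. Require $(p_N,q_N)$ to lie in

$$\big\{(p,q)\ \big|\ p>0,\ q>0,\ \log_2(pq)>2^{-N}\ell\big\}\cup\big\{(p^S,q^S)\ \big|\ S\in\mathcal A,\ |S|=\ell\big\}.$$

This set is convex, since the hyperbola contains no segment. The requirement can be met exactly when $\operatorname{supp}x\in\mathcal A$. Hence $F_{\mathcal A}$ has a lift of width $3$ and size $3N+1$.

For $\ell=\lfloor N/2\rfloor$, the example gives doubly exponentially many sets with such lifts. In contrast, linear and semidefinite lifts of polynomial size depend on polynomially many real parameters. By singly exponential quantifier elimination and the bounds on sign patterns in [2], they produce only $2^{N^{O(1)}}$ different intersections with $\{0,1\}^N$. Thus lifts of width $3$ cannot be converted into semidefinite lifts at polynomial cost.

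The second example shows that Theorem 5.1(ii) fails if a single reverse-convex inequality in two affine forms is admitted. It uses the expansion of a parabola by iterated tent maps (see, e.g., [28]).

**Example 7.2** Let $\mathcal A$ be arbitrary, and write $\kappa(\tau)=\tau(1-\tau)$. Add to (7.1) the constraints

$$0\le\tau_c\le2\min\{\tau_{c-1},1-\tau_{c-1}\}\quad(c\in[N+1]),\qquad\tau_{c-1}\le\tfrac12+z_c\quad(c\in[N]),$$

and put $\lambda=\sum_{c=1}^{N+1}4^{-c}\tau_c$. We have $4\kappa(\tau_{c-1})\ge\tau_c+\kappa(\tau_c)$, with equality exactly when $\tau_c$ attains its upper bound $2\min\{\tau_{c-1},1-\tau_{c-1}\}$. Hence $\lambda\le\kappa(\tau_0)$. The reverse-convex inequality

$$\tau_0^2-\tau_0+\lambda\ge0\tag{7.2}$$

therefore forces all these bounds to be attained, so that $\tau_0$ determines the whole sequence.

For $S\subset[N]$, define a sequence backwards from $\tau_{N+1}=1$ and $\tau_N=1/2$. For $c\in[N]$, take $\tau_{c-1}=1-\tau_c/2$ if $c\in S$, and $\tau_{c-1}=\tau_c/2$ otherwise. Call its initial term $\tau^S$. This sequence has $\lambda=\kappa(\tau^S)$, and $\tau_{c-1}>1/2$ exactly when $c\in S$. Finally, impose the convex constraint

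$$(\tau_0,\lambda)\in\operatorname{co}\{(\tau^S,\kappa(\tau^S))\mid S\in\mathcal A\}.$$

Since $\kappa$ is strictly concave, this constraint and (7.2) force $\tau_0=\tau^S$ for some $S\in\mathcal A$. Then $S\subset\operatorname{supp}z\subset\operatorname{supp}x$, so $x\in F_{\mathcal A}$. Conversely, if $x\in F_{\mathcal A}$, the sequence of $S=\operatorname{supp}x$ is feasible with $z=\mathbf 1_S$. Thus every $F_{\mathcal A}$, including (2.1), is described by $3N+2$ convex constraints of width at most $3$, together with (7.2).

## References

[1] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, *Inventiones Mathematicae*, 134 (1998), 335–361.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin, 2006.

[3] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *J. ACM*, 63 (2016).

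[4] I. Diakonikolas, D.M. Kane and C. Tzamos, Forster decomposition and learning halfspaces with noise, *Advances in Neural Information Processing Systems*, 34 (2021).

[5] H. Fawzi and P.A. Parrilo, Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity, arXiv:1311.2571 (2013).

[6] W. Fenchel, A remark on convex sets and polarity, *Communications du Séminaire Mathématique de l'Université de Lund*, Supplement (1952), 82–89.

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM*, 62 (2015).

[8] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *J. Computer and System Sciences*, 65 (2002), 612–625.

[9] G. Fung, O.L. Mangasarian and J. Shavlik, Knowledge-based support vector machine classifiers, *Advances in Neural Information Processing Systems*, 15 (2003), 521–528.

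[10] M.A. Goberna, V. Jeyakumar and N. Dinh, Dual characterizations of set containments with strict convex inequalities, *J. Global Optimization*, 34 (2006), 33–54.

[11] M. Göös, P. Kamath, R. Robere and D. Sokolov, Adventures in monotone complexity and TFNP, *Proc. ITCS*, 2019.

[12] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research*, 38 (2013), 248–264.

[13] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoretical Computer Science*, 259 (2001), 613–622.

[14] P. Hrubeš, On $\epsilon$-sensitive monotone computations, *Computational Complexity*, 29 (2020).

[15] V. Jeyakumar, Characterizing set containments involving infinite convex constraints and reverse-convex constraints, *SIAM J. Optimization*, 13 (2003), 947–959.

[16] P.K. Kothari and A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300 (2026).

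[17] P.K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *Proc. STOC*, 2017.

[18] J.R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proc. STOC*, 2015.

[19] O.L. Mangasarian, Set containment characterization, *J. Global Optimization*, 24 (2002), 473–480.

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[21] M. de Oliveira Oliveira and P. Pudlák, Representations of monotone Boolean functions by linear programs, *ACM Transactions on Computation Theory*, 11 (2019).

[22] R. Robere, T. Pitassi, B. Rossman and S.A. Cook, Exponential lower bounds for monotone span programs, *Proc. FOCS*, 2016.

[23] A. Rosenbloom, Monotone real circuits are more powerful than monotone Boolean circuits, *Information Processing Letters*, 61 (1997), 161–164.

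[24] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optimization*, 30 (2020), 1033–1047.

[25] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, *Proc. FOCS*, 2008.

[26] K. Sheshadri, Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares, arXiv:2607.23471 (2026).

[27] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Computer and System Sciences*, 43 (1991), 441–466.

[28] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks*, 94 (2017), 103–114.
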